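# A Square-Root Law for Inattention Blindness

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that selects sensors using a model of its opponent can be exploited without seeing any evidence against that model. We determine how much attention rules this out in zero-sum stochastic games with $n$ states and conditionally independent sensors. Suppose that $K$ sensors per step, selected online, would reveal how much value the agent is risking. We show that $O(\sqrt{K\log(n/\varepsilon)})$ sensors per step suffice to measure this risk over time, to accuracy $\varepsilon$, against every opponent. With $k$ sensors, the measurement takes $(n/\varepsilon)^{O(K/k)}$ steps. Neither bound depends on the number of available sensors or on their noise. The proof constructs one $k$-sensor audit that emulates all $K$-sensor online selection rules at once. For $\varepsilon=1/n$, the threshold and the exponent are optimal up to constant factors, and below the threshold a harmful deviation can remain invisible forever. Finally, if $K$ sensors identify the state, optimal infinite-horizon unnoticed deception of the auditing agent reduces to one linear program per step.

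## I. Introduction

A *rationally inattentive* agent [2] gathers only the information that its model considers useful. If the model is wrong, the evidence against it may lie in the information that was skipped. The agent is then mistaken and unaware of it, a condition known as *inattention blindness* [3], [4].

Karabag, Milzman, and Topcu [1] study this effect in zero-sum stochastic games. Their Player 1 selects sensors online under the presumption that Player 2 follows a security policy. They bound Player 1's loss when the presumption holds, and they give a myopic deviation that exploits it. They leave open the problem of inducing and maintaining blindness over long horizons.

We ask how long blindness can be maintained and how much attention ends it. The answer rests on the difference between *knowing* and *noticing*. To know what is at stake in the current step, Player 1 may need $K$ sensors. To notice that it is being exploited, it only needs an estimate that is correct on average over time.

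Noticing turns out to be quadratically cheaper in every game, up to a logarithmic factor. We construct an audit that reads about $\sqrt{K\log n}$ sensors and returns a signed belief. In expectation, no online rule with $K$ sensors can tell this signed belief from the true state (Theorem 1). Player 1 can therefore track its own value loss against arbitrary history-dependent deviations (Theorem 2).

We then take the deceiver's side. If $K$ sensors identify the state, an unnoticed deviation cannot make the auditing player's beliefs wrong, and the best such deviation has a simple description (Proposition 1). Conversely, there are games in which blindness lasts forever below the square-root threshold, and for a time exponential in $K/k$ above it (Theorem 3). If knowing the stakes requires memory, the audit must also be kept secret for a while (Proposition 2).

*Related work:* Planning against a fixed partial observer is studied in [5]. Whether a controlled process can reproduce a given observation law is undecidable in general [6]. Sequential tests for deviations in observed play are given in [7]. The square-root law of [8] concerns the growth of covert gains with the horizon, whereas ours concerns the sensing budget.

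The closest mathematical results concern mixtures of product distributions. For deterministic binary readings, about $\log_2n$ coordinates at a time determine a mixture [9], and observing a fraction $\lambda$ of the coordinates costs a polynomial of degree $\Theta(1/\lambda)$ [10], [11]. For general product components, moments of order linear in $n$ determine the mixture [12], [13], also under adaptive queries [14]. Theorem 1 allows arbitrary noise and online selection, is logarithmic in $n$, and is independent of the number of sensors.

The use of analytic continuation follows [10], [11], and the audit uses the optimal design principle of [15]. The lower bounds combine Chebyshev moment matching, which underlies the square-root thresholds in [16], [17], with secret sharing by cosets of a linear code [18].

## II. Preliminaries and Notation

Logarithms are natural, and $e_s$ is the point mass at $s$.

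### A. Two-player zero-sum stochastic games

The game has a finite state set $S$ with $n=|S|$, finite action sets $A^1,A^2$, transitions $P$, a reward $r$ for Player 1, a discount factor $\gamma\in(0,1)$, and a known initial distribution. Let $V^*$ be the security value under perfect information. For an action distribution $d$ of Player 1, define
$$Q^*(s,d,a^2)=\sum_{a^1}d(a^1)\Big[r(s,a^1,a^2)+\gamma\sum_{s'}P(s,a^1,a^2,s')V^*(s')\Big].$$
The *exposure* of $d$ at $s$ is
$$\ell(s,d)=V^*(s)-\min_{a^2}Q^*(s,d,a^2)\ge 0 .$$
We scale the rewards so that $\ell\le1$. If Player 1 uses $d_t$ at time $t$, telescoping gives
$$\mathbb E\Big[V^*(s_0)-\sum_t\gamma^tr_t\Big]\le\mathbb E\sum_t\gamma^t\ell(s_t,d_t).$$
Equality holds when Player 2 always takes the minimizing action, which is the myopic deviation of [1]. Exposure is thus exactly the value that a deceiver can collect.

### B. Online sensor selection

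There are finitely many sensors. In state $s$, sensor $i$ has a reading in a finite set, with law $O^i(s,\cdot)$. Reading it again in the same step returns the same value. As in [1], we assume conditional independence.

**Assumption 1.** Given the current state, the readings are mutually independent and independent of the past.

A *$k$-rule* reads at most $k$ distinct sensors in one step, choosing each on the basis of the earlier readings. Let $\mathcal R_k$ be the finite set of deterministic $k$-rules, and let $P^R_s$ be the law of the transcript of rule $R$ in state $s$. For $c\in\mathbb R^S$, define the seminorm
$$D_k(c)=\max_{R\in\mathcal R_k}\Big\|\sum_sc(s)P_s^R\Big\|_1 .$$
For two beliefs $b$ and $b'$, $D_k(b-b')$ measures how well $k$ sensors can tell them apart. By convexity, randomized rules do not increase the maximum.

At time $t$, Player 1 reads sensors and chooses $d_t$. Player 2 then chooses $a^2_t$, while $a^1_t$ is drawn independently from $d_t$. Player 1 sees only its own choices and readings. Unless stated otherwise, Player 2 knows the state, the past, all readings taken, and $d_t$. The sensor budget applies to each step and cannot be saved up.

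## III. Online Sensor Selection for Noticing Deception

### A. A Universal Audit

For a rule $R$, define the positive semidefinite matrix
$$G_R(s,s')=\sum_y\frac{P^R_s(y)P^R_{s'}(y)}{\sum_uP^R_u(y)},$$
where $y$ ranges over the transcripts with a positive denominator.

> **Algorithm 1: Audit.** *Input:* a budget $k$ and a parameter $\kappa>0$.
>
> 1. Choose a distribution $q$ on $\mathcal R_k$ that maximizes $\det B$, where $B=\kappa I+\sum_Rq(R)G_R$.
> 2. Draw $R\sim q$ and run it, obtaining a transcript $y$.
> 3. Compute the posterior under the uniform prior, $\pi(s)=P_s^R(y)/\sum_uP_u^R(y)$.
> 4. Return the signed belief $\hat b=B^{-1}\pi$.

The audit depends only on the sensor model. It makes no presumption about Player 2.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\varepsilon\in(0,1]$, and let $k\le K$ be positive integers such that*
$$k^2\ge CK\log(2n/\varepsilon).$$
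*Put $W=(2n/\varepsilon)^{CK/k}$. Then Algorithm 1 with $\kappa=n/W$ satisfies $\|\hat b\|_1\le W$ and*
$$D_K\big(\mathbb E_s[\hat b]-e_s\big)\le\varepsilon\qquad\text{for every } s\in S.$$

All proofs are in the appendix. The main step is the inequality
$$D_k(c)+e^{-k}\ \ge\ \Big(\frac{D_K(c)}{2n}\Big)^{C_0K/k}\qquad\text{for }\|c\|_1\le1, \tag{1}$$
where $C_0$ is an absolute constant. To prove it, we let an agent guess a state and follow a $K$-rule while *imagining* most of the readings from its guess. The probability of actually reading each sensor is $1/(1+\tau^2x^2)$, with $x$ drawn uniformly from $[0,1]$. Large $\tau$ means little attention, and $\tau=0$ means full attention. With this choice, the likelihood ratios stay controlled for complex $\tau$ in almost a half-plane. Analytic continuation then carries blindness at large $\tau$ to blindness at $\tau=0$.

**Remark 1.** Assumption 1 cannot be dropped. If two states produce uniformly random $K$-bit strings of even and odd parity, then $K-1$ sensors reveal nothing.

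### B. Value Loss Under Arbitrary Deviations

Fix any *base strategy* for Player 1, such as the greedy selection and $Q_{\rm MDP}$ rule of [1]. Divide time into epochs of $H$ steps, and let $\bar\ell_j$ be the average exposure in epoch $j$.

A *$K$-monitor* takes at most $K$ additional readings at each step, after the base strategy has taken its own. Its choices may depend on the base history and on its own readings in the current epoch. After its last reading in epoch $j$, it outputs $\tilde\ell_j\in[0,1]$. The base strategy does not use the additional readings, and Player 2 learns those of an epoch only once the last has been taken. For $H=1$, nothing is hidden from Player 2.

The monitor is *$\eta$-accurate* if $|\mathbb E[\tilde\ell_j-\bar\ell_j]|\le\eta$ after every history preceding the epoch and against every strategy of Player 2. For example, a $K$-rule that identifies every state with error probability at most $\eta$ gives an $\eta$-accurate monitor with $H=1$. Larger $H$ allows monitors that filter over time.

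**Theorem 2.** *Suppose that an $\eta$-accurate $K$-monitor exists. Let $\varepsilon,\delta\in(0,1)$ and $k\le K$ satisfy $k^2\ge CK\log(8nH/\varepsilon)$, and put $W=(8nH/\varepsilon)^{CK/k}$. With only $k$ additional readings per step, Player 1 can compute estimates $\hat\ell_j$ such that, against every strategy of Player 2, with probability at least $1-\delta$,*
$$\Big|\sum_{j=1}^J(\hat\ell_j-\bar\ell_j)\Big|\le(\eta+\varepsilon)J+\frac{4W^{2H}}{\varepsilon}\log\frac2\delta\qquad\text{for all }J\ge1. \tag{2}$$

The estimate is obtained by simulating the monitor on the signed beliefs from Algorithm 1.

Theorem 2 gives Player 1 an alarm. Write $E_J$ for the right side of (2), and let $\alpha$ be the exposure that Player 1 tolerates. Raise the alarm when $\sum_{j\le J}\hat\ell_j>\alpha J+E_J$. On the event (2), an alarm means that the true average exposure exceeds $\alpha$, and silence means that it is at most $\alpha+2E_J/J$. For fixed $H$, any constant fraction of the monitor's budget that meets the threshold yields a delay polynomial in $n/\varepsilon$.

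## IV. Deceptive Deviations Over Long Horizons

Suppose that Player 1 presumes a stationary policy $\pi^2$, and let $b'_t$ be its Bayesian belief after the readings at time $t$. A strategy of Player 2 is *unnoticed* if Player 1's entire history has the same law as under $\pi^2$.

### A. Optimal Unnoticed Deception Above the Threshold

Given $b'_t$ and $d_t$, consider the following linear program in $x\ge0$:
$$\begin{aligned}
\min\ \ &\sum_{s,a^1,a^2}x(s,a^2)\,d_t(a^1)\,r(s,a^1,a^2)\\
\text{s.t.}\ \ &\sum_{a^2}x(s,a^2)=b'_t(s)\quad\text{for all } s,\\
&\sum_{s,a^2}\big[x(s,a^2)-b'_t(s)\pi^2(s,a^2)\big]P(s,a^1,a^2,\cdot)=0\quad\text{for all } a^1\in\operatorname{supp}d_t .
\end{aligned}\tag{3}$$

**Proposition 1.** *Suppose that some $K$-rule identifies every state with probability at least $3/4$. Let Player 1 use any strategy that, among its other readings, runs the audit of Theorem 1 with $\varepsilon=1/4$ at every step. Then the following hold.*

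1. *Under every unnoticed strategy, $b'_t$ is almost surely the true conditional law of $s_t$ given Player 1's history.*
2. *Solving (3) at each step and drawing $a^2_t$ from $x(s_t,\cdot)/b'_t(s_t)$ minimizes Player 1's infinite-horizon discounted return among all unnoticed strategies.*

No lookahead is needed because the audit leaves Player 2 no way to change future beliefs, or their accuracy, without changing the observation law.

### B. Maintaining Inattention Blindness

The next result shows that no sensor selection method improves substantially on Theorem 2.

**Theorem 3.** *There are absolute constants $\beta,\rho_0>0$ with the following property. Let $\rho=K/k\ge\rho_0$, and suppose that either*

*(a) $n\ge\rho^{10}$, $\varepsilon=1$, and $\Lambda=\rho\log n/\log\rho$, or*

*(b) $1\le\log(1/\varepsilon)\le k$ and $\Lambda=\rho\log(1/\varepsilon)\le n$.*

*Then there is a game with at most $n$ states, $K$ sensors, and actions $\{0,1\}$ for both players such that:*

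1. *Player 2's unique security policy always plays $0$. Against it, Player 1 attains the security value by always playing $0$. If Player 2 always plays $1$ instead, this response has expected exposure at least $\varepsilon$ at every $t\ge1$.*
2. *With $K$ sensors, Player 1 can keep its expected exposure at most $\varepsilon/100$ against every opponent. There is also an $(\varepsilon/100)$-accurate $K$-monitor with $H=1$.*
3. *If Player 1 reads at most $k$ sensors per step, the laws of its $T$-step history under the two policies of Player 2 are within total variation distance $Te^{-\beta\Lambda}$. If $k\le\beta\Lambda$, they are equal for every $T$.*

The proof hides the payoff-relevant bit in sensor biases whose low-order moments do not depend on Player 2's action.

To compare the bounds, take $H=1$ and $\varepsilon=1/n$, with $n\ge K$ and $\log n\le k\le K/\rho_0$. By Theorems 2 and 3(b), the worst-case budget needed to notice an exposure of order $\varepsilon$ is
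$$k=\Theta\big(\sqrt{K\log n}\big).$$
Below this threshold, blindness can be permanent. Above it, the worst-case duration of blindness is $n^{\Theta(K/k)}$. For a constant exposure, Theorem 3(a) matches the exponent up to a factor $\log(K/k)$.

Finally, the delayed disclosure in Theorem 2 is necessary when the monitor uses memory.

**Proposition 2.** *For every $K$, there is a game with $6K+2$ states and a $0$-accurate $K$-monitor with $H=3$, in which Player 1's action $0$ has no exposure under a security policy $\pi^2$ and the following holds. If Player 1 reads at most $k$ sensors per step and Player 2 sees each reading immediately, then Player 2 has an unnoticed strategy under which action $0$ has exposure $1$ at the end of each epoch with probability at least $1-k/K$.*

## V. Conclusions

With conditionally independent sensors, noticing deception takes roughly the square root of the attention needed to know the stakes. The price is a delay exponential in the ratio of the two budgets, and both the threshold and the delay are unavoidable in the worst case.

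Two questions remain. We have not shown that the design in Step 1 of Algorithm 1 can be computed efficiently. For a constant exposure, a factor $\log(K/k)$ separates our upper and lower exponents.

## Appendix: Proofs

We use the *two-constants theorem* [19, Section 4.3] in the following form. Let $U$ be an open half-plane or rectangle, and let $\Gamma\subset U$ be a closed segment or ray. If $v\le0$ is subharmonic on $U$ and $v\le-A\le0$ on $\Gamma$, then $v\le-Aw$ on $U\setminus\Gamma$. Here $w>0$ is the harmonic measure of $\Gamma$ in $U\setminus\Gamma$.

**Lemma 1.** *Let $a\ge0$ be a finitely supported random variable with $\mathbb Ea\le1$. Let $x$ be independent of $a$ and uniform on $[0,1]$. Put*
$$Y=\frac{a+\tau^2x^2}{1+\tau^2x^2}.$$

*(i) If $\chi=\operatorname{Re}\tau/|\tau|>0$ and $\chi^2|\tau|\ge2$, then $\mathbb E|Y|^p\le1$ for $p=\chi^3/96$.*

*(ii) There is an absolute $\delta_0\in(0,1)$ such that $\mathbb E|Y|^{1/2}\le1$ on the rectangle $U_0=\{-\delta_0<\operatorname{Re}\tau<145,\ |\operatorname{Im}\tau|<\delta_0\}$.*

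*Proof.* (i) Put $b=\sqrt a$ and $h=1-\mathbb Eb\ge0$. Then $\mathbb E(b-1)^2\le2h$. For real $u$, multiplying by $\bar\tau/|\tau|$ and taking the real part gives
$$|u^2+\tau^2x^2|\ge\chi\,(u^2+|\tau|^2x^2). \tag{4}$$

We first bound the mean of $X=\log|Y|$. The function $m(b)=\int_0^1X\,dx$ is continuous on $[0,\infty)$, and $m(1)=0$. For $b>0$,
$$m'(b)=\operatorname{Re}\int_0^{1/b}\frac{2\,dy}{1+\tau^2y^2},\qquad m''(b)=-\operatorname{Re}\frac2{b^2+\tau^2}.$$
Put $\nu=\operatorname{Re}(1/\tau)=\chi/|\tau|$. Then $m'(0+)=\pi\nu$. By (4), $|m''|\le2/(\chi|\tau|^2)\le\nu$. Hence $m'(1)\ge2\nu$ and $m(b)\le m'(1)(b-1)+\nu(b-1)^2/2$. Taking expectations,
$$\mathbb EX\le-2\nu h+\nu h=-\chi h/|\tau|. \tag{5}$$

We next bound the fluctuations. Put $y=|\tau|x$ and $Z=\sqrt{(b^2+y^2)/(1+y^2)}$. Since
$$X=\int_1^b\operatorname{Re}\frac{2u}{u^2+\tau^2x^2}\,du,$$
inequality (4) gives $|X|\le2|\log Z|/\chi$. We also have $|Z-1|\le|b-1|/\sqrt{1+y^2}$ and $Z\ge y/\sqrt{1+y^2}$. With $\psi(t)=e^t-1-t$, it follows that
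$$\psi\Big(\frac{|\log Z|}2\Big)\le\sqrt Z+\frac1{\sqrt Z}-2\le\frac{(Z-1)^2}{\sqrt Z}\le\frac{(b-1)^2}{y^{1/2}(1+y^2)^{3/4}}.$$
The integral of $y^{-1/2}(1+y^2)^{-3/4}$ over $(0,\infty)$ is at most $3$. Therefore
$$\mathbb E\,\psi(|\log Z|/2)\le6h/|\tau|. \tag{6}$$

We have $\psi(t)\le\psi(|t|)$, and $\psi(\lambda t)\le\lambda^2\psi(t)$ for $t\ge0$ and $\lambda\in[0,1]$. Taking $\lambda=4p/\chi$ and using (5) and (6),
$$\mathbb Ee^{pX}\le1-\frac{p\chi h}{|\tau|}+\frac{16p^2}{\chi^2}\cdot\frac{6h}{|\tau|}=1 .$$

(ii) Write $Y=1+z(a-1)$ with $z=1/(1+\tau^2x^2)$. For real $\tau\in[0,145]$, $z$ lies in a compact subset of $(0,1]$. So for small $\delta_0$, all $\tau\in U_0$ and $x\in[0,1]$ satisfy $0<\operatorname{Re}z\le1.1$ and $|\operatorname{Im}z|\le\operatorname{Re}z/7$.

Put $v=(a-1)\operatorname{Re}z\ge-1.1$. Then $|Y|^2\le(1+v)^2+v^2/49$, while
$$(1+v/2)^4-(1+v)^2=\frac{v^2}4\Big(2+2v+\frac{v^2}4\Big)\ge\frac{v^2}{40}.$$
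Thus $|Y|^{1/2}\le1+v/2$, and $\mathbb Ev\le0$. ∎

**Lemma 2.** *There is an absolute constant $C_0\ge1$ such that (1) holds whenever $1\le k\le K$ and $\|c\|_1\le1$.*

*Proof.* Let $R\in\mathcal R_K$ attain $D=D_K(c)\le 1$, and write $P_s=P_s^R$ and $f=\sum_sc(s)P_s$. We may assume $D>0$. Put
$$\rho=K/k,\qquad L=\log(2n/D),\qquad A=-\log\big(D_k(c)+e^{-k}\big).$$
We must show $A\le C_0\rho L$, so we may also assume $A>0$.

*Step 1: Choosing the guess.* Let $\bar P=\max_sP_s$. Then $|f|\le\bar P$ and $\sum_y\bar P(y)\le n$. The transcripts with $|f|<e^{-L}\bar P$ contribute at most $D/2$ to $\|f\|_1$, so the others have $\bar P$-mass at least $D/2$. Split the latter according to the state that attains $\bar P$. This gives a state $u$ and a set $E$ of transcripts such that
$$P_u(E)\ge e^{-L},\qquad|f|\ge e^{-L}P_u>0\ \text{ on }E. \tag{7}$$

Draw $y\sim P_u$, and suppose that its $j$-th reading is $\omega_j$, from sensor $i_j$. Define
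$$a_{s,j}=O^{i_j}(s,\omega_j)/O^{i_j}(u,\omega_j),$$
with $a_{s,j}=1$ if the rule has already stopped. By Assumption 1, the conditional mean of $a_{s,j}$ given the earlier readings is at most $1$.

*Step 2: Imagined readings.* For $J\subseteq\{1,\dots,K\}$, consider the following randomized rule. It follows $R$, reads the requested sensor at positions in $J$, and samples the reading from $O^{i_j}(u,\cdot)$ at all other positions. In state $s$, it produces any $y$ with $P_u(y)>0$ with probability $P_u(y)\prod_{j\in J}a_{s,j}$. It reads at most $|J|$ sensors, so
$$\mathbb E\Big|\sum_sc(s)\prod_{j\in J}a_{s,j}\Big|\le\begin{cases}D_k(c)&\text{if }|J|\le k,\\1&\text{otherwise.}\end{cases} \tag{8}$$

*Step 3: A subharmonic function.* Let $x_1,\dots,x_K$ be uniform on $[0,1]$, independent of each other and of $y$. Define
$$F(\tau)=\sum_sc(s)\prod_{j=1}^K\frac{a_{s,j}+\tau^2x_j^2}{1+\tau^2x_j^2},\qquad\varphi(\tau)=\mathbb E\big[\log|F(\tau)|\ \big|\ y\in E\big].$$
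On $\mathbb C\setminus\{it:t\in\mathbb R,\ |t|\ge1\}$, the function $F$ is analytic and locally bounded, uniformly in $(x,y)$. Fatou's lemma and Fubini's theorem show that $\varphi$ is subharmonic there. We need three bounds on it.

First, $F(0)=f(y)/P_u(y)$, so (7) gives
$$\varphi(0)\ge-L. \tag{9}$$

Second, suppose that Lemma 1 applies at $\tau$ with exponent $p\le1$. Conditioning successively on the earlier readings and the earlier $x_j$ shows that each product in $F$ has $p$-th absolute moment at most $1$. Hence $\mathbb E|F|^p\le\sum_s|c(s)|^p\le n\le e^L$. By Jensen's inequality and (7),
$$\varphi(\tau)\le2L/p. \tag{10}$$

Third, let $\tau\ge12\rho$ be real. Given $x$, put each $j$ in a random set $J$ independently with probability $1/(1+\tau^2x_j^2)$. Then $F(\tau)$ is the conditional expectation, given $(x,y)$, of the sum in (8). The set $J$ is independent of $y$. Unconditionally, it contains each $j$ independently with probability
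$$\lambda=\frac{\arctan\tau}{\tau}\le\frac1{e^2\rho}.$$
Thus $\Pr(|J|>k)\le(eK\lambda/k)^k\le e^{-k}$, and (8) gives $\mathbb E|F(\tau)|\le e^{-A}$. By Jensen's inequality and (7),
$$\varphi(\tau)\le L-A\qquad(\tau\ge12\rho). \tag{11}$$

*Step 4: Continuation to a fixed segment.* For $\operatorname{Re}\sigma>0$, put $\zeta=1+\sigma$ and $\tau(\sigma)=36(\zeta+\zeta^{3/4})$. Since $\operatorname{Re}\zeta^{3/4}\ge|\zeta|^{3/4}/3$, we have
$$\operatorname{Re}\tau\ge12|\zeta|^{3/4},\qquad|\tau|\le72|\zeta|,\qquad\chi\ge|\zeta|^{-1/4}/6,\qquad\chi^2|\tau|=\chi\operatorname{Re}\tau\ge2 .$$
Lemma 1(i) therefore applies. Let $C_1=3\cdot192\cdot216$. By (10), the subharmonic function
$$v(\sigma)=\varphi(\tau(\sigma))-C_1L\operatorname{Re}\zeta^{3/4}$$
is nonpositive on the right half-plane. By (11), it is at most $-A$ on the ray $[2\rho,\infty)$.

The harmonic measure of this ray in the slit half-plane is $\frac2\pi\operatorname{Re}\arcsin\frac\sigma{2\rho}$. For $\sigma\in[1/2,1]$, it is at least $1/(2\pi\rho)$. The two-constants theorem gives
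$$\varphi\le2C_1L-\frac A{2\pi\rho}\quad\text{on the segment }\Gamma=\tau([1/2,1])\subset(0,144].$$

*Step 5: Continuation to full attention.* By Lemma 1(ii) and (10), $\varphi\le4L\le2C_1L$ on $U_0$. Let $w_0>0$ be the harmonic measure of $\Gamma$ in $U_0\setminus\Gamma$ at $0$, which is an absolute constant. Apply the two-constants theorem to $\varphi-2C_1L$ and use (9):
$$-L\le\varphi(0)\le2C_1L-\frac{w_0A}{2\pi\rho}.$$
Hence $A\le C_0\rho L$ with $C_0=2\pi(2C_1+1)/w_0$. ∎

*Proof of Theorem 1.* Take $C=7C_0$, $\rho=K/k$, and $L=\log(2n/\varepsilon)$. Since $B\succeq\kappa I$ and $\|\pi\|_2\le1$, we have $\|\hat b\|_1\le\sqrt n/\kappa\le W$.

Let $G=B-\kappa I$. Differentiating $\log\det B$ in the direction of any $R\in\mathcal R_k$ gives
$$\operatorname{tr}(B^{-1}G_R)\le\operatorname{tr}(B^{-1}G)\le n.$$
Therefore $G_R\preceq nB$.

Fix $s$. Since $\mathbb E_s\pi=Ge_s$, the bias is
$$c=e_s-\mathbb E_s\hat b=\kappa B^{-1}e_s .$$
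It satisfies $\|c\|_1\le n$ and $c^\top Bc\le\kappa$. For every $R\in\mathcal R_k$, the Cauchy–Schwarz inequality gives
$$\Big\|\sum_uc(u)P_u^R\Big\|_1^2\le n\,c^\top G_Rc\le n^2\kappa .$$
Thus $D_k(c/n)\le\sqrt\kappa\le e^{-3C_0\rho L}$. The assumption on $k$ gives $e^{-k}\le e^{-3C_0\rho L}$. Since $L\ge\log2$, the sum of these two terms is at most $e^{-2C_0\rho L}$. Applying Lemma 2 to $c/n$ yields $D_K(c)\le2n^2e^{-2L}\le\varepsilon$. ∎

*Proof of Theorem 2.* At each step, run Algorithm 1 with accuracy $\varepsilon'=\varepsilon/(4H)$ on the sensors that the base strategy has not read in that step. Fix an epoch, number its steps $1,\dots,H$, and call the outputs $\hat b_1,\dots,\hat b_H$.

Let $\Phi(u_1,\dots,u_H)$ be the monitor's expected output when the base history is the realized one and the monitor's readings at step $t$ are drawn from state $u_t$. Player 1 can compute $\Phi$. Extend it multilinearly to signed beliefs, and set
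$$\hat\ell_j=\Phi(\hat b_1,\dots,\hat b_H).$$
Then $|\hat\ell_j|\le W^H$.

Condition on the past and on the play of the epoch up to $d_H$, meaning the states, the base history, and the actions. This play does not depend on the additional readings of the epoch. The unread sensors therefore remain independent with laws $O^i(s_t,\cdot)$, and the $\hat b_t$ are conditionally independent. Let $\bar b_t$ be their conditional means. The conditional mean of $\hat\ell_j$ is $\Phi(\bar b_1,\dots,\bar b_H)$, and that of the monitor's output is $\Phi(s_1,\dots,s_H)$.

Fix the monitor's coin tosses. For any earlier transcripts, its rule $R$ at step $t$ satisfies
$$\Big\|\sum_u\bar b_t(u)P^R_u-P^R_{s_t}\Big\|_1\le\varepsilon'$$
by Theorem 1. In particular, each signed kernel has norm at most $1+\varepsilon'$. Replacing the $H$ kernels one at a time and averaging over the coin tosses shows that the two conditional means differ by at most $(1+\varepsilon')^H-1\le\varepsilon/2$. Hence
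$$\big|\mathbb E[\hat\ell_j-\bar\ell_j\mid\text{past}]\big|\le\eta+\varepsilon/2 .$$

Let $X_j$ be $\hat\ell_j-\bar\ell_j$ minus this conditional mean. Given the past, it lies in an interval of length $4W^H$. Put $\lambda=\varepsilon/(4W^{2H})$. By Hoeffding's lemma, both processes
$$\exp\Big(\pm\lambda\sum_{j\le J}X_j-\lambda\varepsilon J/2\Big)$$
are supermartingales. By Ville's inequality, each ever exceeds $2/\delta$ with probability at most $\delta/2$. This proves (2). ∎

*Proof of Proposition 1.* Each row of the decoder's confusion matrix is within $\ell_1$-distance $1/2$ of the corresponding row of the identity. Hence $D_K(c)\ge\|c\|_1/2$ for all $c$.

Suppose that two beliefs with difference $c$ induce the same law of the audit. Then $\sum_sc(s)\mathbb E_s\hat b=0$, so $c=\sum_sc(s)(e_s-\mathbb E_s\hat b)$. Theorem 1 gives $D_K(c)\le\|c\|_1/4$, and therefore $c=0$.

Under an unnoticed strategy, the audit at time $t$ has its presumed law after every history of positive probability. So the true conditional law of $s_t$ before the readings equals the presumed one. By Bayes' rule, the same holds after the readings. This proves item 1.

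For such a strategy, let $x_t$ be the conditional law of $(s_t,a^2_t)$ given Player 1's history through $d_t$. The action $a^1_t$ is conditionally independent of this pair. Correctness of the beliefs at times $t$ and $t+1$ then says that $x_t$ is feasible for (3).

Conversely, (3) is always feasible, since $x=b'_t\pi^2$ satisfies its constraints. By induction, playing any feasible solution at each step keeps the beliefs correct and is unnoticed. All unnoticed strategies induce the same law of Player 1's history, and the conditional expected reward at time $t$ is the objective of (3). Minimizing it after each history therefore minimizes the discounted return. ∎

*Proof of Theorem 3.* Take $c_1=10^{-6}$, $\rho_0=2/c_1$, and $\beta=c_1/80$.

*The game.* Each state has a class, $0$ or $1$. Player 1 receives $1/2$ for action $0$ in class $0$, receives $1$ for action $1$ in class $1$, and receives $0$ otherwise. The next state is drawn from a distribution $\mu_{a^2}$, and the initial state is drawn from $\mu_0$. We will arrange that $\mu_0$ is supported on class $0$ and that $\mu_1$ gives class $1$ probability at least $\varepsilon$.

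Action $0$ is then uniquely optimal for Player 2 under perfect information. The exposure is $d(1)/2$ in class $0$ and $d(0)$ in class $1$. This gives item 1. Item 2 follows once the $K$ sensors decode the class of every state with error probability at most $\varepsilon/100$.

*The sensors.* A state is a vector of biases in $[0,1]$, and each sensor is assigned to one coordinate. We will choose $M\le2k$ so that $\mu_0$ and $\mu_1$ agree on all polynomials of degree less than $M$ in the biases. Put $\theta=M/(e^2k)<1$. A sensor outputs a blank with probability $1-\theta$, and otherwise outputs a bit with its assigned bias.

For any $k$-rule, the probability of a transcript with fewer than $M$ nonblank readings is a polynomial of degree less than $M$. It is therefore the same under $\mu_0$ and $\mu_1$. The other transcripts have total probability at most $\binom kM\theta^M\le e^{-M}$, and there are none if $M>k$. Coupling the two plays step by step proves item 3, provided that
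$$M>k\quad\text{or}\quad M\ge2\beta\Lambda. \tag{12}$$

*Case (a).* Put
$$g=\min\Big\{\Big\lfloor\frac{\log n}{10\log\rho}\Big\rfloor,\ k\Big\},\qquad m=\min\big\{\lfloor c_1\rho\rfloor,\ \lfloor k/g\rfloor+1\big\},\qquad M=gm .$$
Then $m\ge2$ and $M\le2k$. If either minimum is attained by its second term, then $M>k$. Otherwise $M\ge c_1\Lambda/40$. So (12) holds.

At most $2^{4.7g}$ vectors in $\mathbb F_2^{10g}$ have weight at most $g$. A union bound over a random generator matrix with $5g$ rows gives a linear code $\mathcal C_0$, of size at most $2^{5g}$, whose dual has no nonzero word of weight at most $g$. The balls of radius $g$ around $\mathcal C_0$ do not cover the space, so some coset $\mathcal C_1$ is at distance more than $g$ from $\mathcal C_0$. Any $g$ coordinates of a uniform word from either coset are uniform.

A state of class $i$ is a vector of levels $(j_1,\dots,j_{10g})\in\{0,\dots,m\}^{10g}$ whose parity vector lies in $\mathcal C_i$. Level $j$ has bias $\sin^2(\pi j/2m)$. There are at most $\rho^{10g}\le n$ states.

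To sample from $\mu_i$, draw a uniform word of $\mathcal C_i$. Independently for each coordinate, draw $J$ uniformly among the elements of $\{0,\dots,2m-1\}$ with the prescribed parity, and take the level $\min\{J,2m-J\}$.

A polynomial of degree less than $m$ in one bias is a trigonometric polynomial of degree less than $m$ in $\pi J/m$. Its mean is therefore the same for both parities. A monomial of total degree less than $gm$ has degree at least $m$ in fewer than $g$ coordinates. Its conditional mean depends on fewer than $g$ bits of the word, so its mean is the same under $\mu_0$ and $\mu_1$.

It remains to decode. Assign at least $\lfloor K/10g\rfloor\ge K/20g$ sensors to each coordinate. For one sensor, the Bhattacharyya coefficient between levels $j$ and $j'$ is
$$1-\theta+\theta\cos\frac{\pi(j-j')}{2m}\le1-\frac{\theta(j-j')^2}{m^2}.$$
Put $A=\theta K/(20gm^2)\ge1/(20e^2c_1)$. The maximum likelihood estimate of a level is wrong with probability at most $2\sum_{i\ge1}e^{-Ai^2}\le2/A$. The nearest coset is correct unless more than $g/2$ levels are wrong. By Markov's inequality, this has probability at most $40/A\le1/100$.

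*Case (b).* Put
$$L=\log(1/\varepsilon),\qquad m=\min\{\lfloor c_1\rho L\rfloor,k\},\qquad M=m+1,\qquad a=(L/3m)^2.$$
Then $m\ge L$, $a\le1/9$, $M\le2k$, and (12) holds.

Let $q_0,\dots,q_m$ be the extreme points of the Chebyshev polynomial $T_m$, transferred to $[a,1]$. Lagrange interpolation gives weights $w_j$ such that $p(0)=\sum_jw_jp(q_j)$ for every polynomial $p$ of degree at most $m$. The weights sum to $1$ and alternate in sign, so
$$\sum_j|w_j|=T_m\Big(\frac{1+a}{1-a}\Big)\le\Big(\frac{1+\sqrt a}{1-\sqrt a}\Big)^m\le e^{3m\sqrt a}=\frac1\varepsilon .$$

The states of class $0$ are the biases $q_j$, and the only state of class $1$ is the bias $0$. There are $m+2\le n$ states. Let $w^+$ and $w^-$ be the positive and negative parts of $w$, and let $Z=\sum_jw_j^+\le1/\varepsilon$. Set
$$\mu_0=w^+/Z,\qquad\mu_1=(e_0+w^-)/Z ,$$
where $e_0$ is the point mass at bias $0$. These distributions agree on polynomials of degree at most $m$, and $\mu_1$ gives class $1$ probability at least $\varepsilon$.

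Decode class $1$ exactly when no sensor outputs the bit $1$. The error probability is at most $e^{-K\theta a}$. Since $K\theta a\ge L/(9e^2c_1)\ge6L$, this is at most $\varepsilon^6\le\varepsilon/100$. ∎

*Proof of Proposition 2.* The game repeats three steps and has $K$ sensors.

1. A uniform bit $x$ is shown on one uniformly random sensor, and the other sensors are blank. Player 2 chooses $a^2\in\{0,1\}$.
2. The bit $x\oplus a^2$ is shown on a fresh uniformly random sensor, and the state also records $a^2$.
3. All sensors are blank. The state has class $a^2$, with the rewards used in Theorem 3.

There are no other rewards, and no other action has any effect. The game has $2K+4K+2$ states, and always playing $0$ is a security policy for Player 2. A monitor that reads all sensors recovers $a^2$, so it is $0$-accurate.

Let Player 2 play $1$ exactly when Player 1 misses the first bit, which has probability at least $1-k/K$. After a miss, $x$ is uniform given Player 1's history. The second bit is then uniform under either action, so the strategy is unnoticed. After every miss, action $0$ has exposure $1$ in the third step. ∎
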